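# Gain Divergence and the Limits of Degree Bias in Resource-Weighted Synchronization of Hindmarsh–Rose Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite resource that feeds adaptive coupling need not keep the coupling finite. We analyze the Hindmarsh–Rose network of Li, He, Bi, and Zhang, in which each gain integrates the squared local disagreement, weighted by a stationary resource share and by $e^{\mu t}$. For a slow recovery rate $r<1$ and any connected graph, the gains are bounded for all initial data if and only if $\mu\le 2r$. For $2r<\mu<2$, which includes the original parameters, every solution with unbounded gains approaches an explicit self-similar profile. Its gains grow at rate $(\mu-2r)/3$, its voltage errors decay at rate $(\mu+r)/3$, and the resource enters through its cube root. We then compute small-tolerance synchronization times on large sparse expanders, for independent initial slow variables and $r$ small in terms of the network size. With well-mixed transport, the degree bias $\alpha=3/5$ removes the degree-weighted local disagreement fastest. A hub of degree $k$ with a positive fraction of low-degree neighbors leads the periphery by $\min\{\alpha,3/2\}\ln k/(\mu+r)$, up to an error bounded in probability.

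> Coupling through the membrane potential can force neurons to fire together long before their slow variables agree. An adaptive rule that demands faster agreement than these variables allow compensates by raising its gains without limit. This growth has a simple form, which shows how much a biased allocation helps the network and at what point it stops increasing the advantage of hubs.

## I. INTRODUCTION

Degree heterogeneity affects the order in which oscillators synchronize. Zhou and Kurths showed, by simulation and mean-field analysis, that hubs follow the collective motion more closely than other nodes [1] and that this hierarchy shapes adaptively evolving weights [2]. Pereira analyzed hub synchronization in scale-free networks [3]. Nicosia *et al.* coupled oscillators to a resource transported by a biased random walk [4].

Li, He, Bi, and Zhang [5] brought these themes together for Hindmarsh–Rose (HR) neurons [6]. In their model, a degree-biased resource field sets the adaptation rates of local feedback gains. They proved synchronization and excluded finite-time escape of the gains. Their simulations indicate hub-led recruitment and a non-monotonic response to the bias exponent $\alpha$.

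Boundedness of adaptive gains is a classical concern. It holds for high-gain stabilization of minimum-phase systems [7] and for distributed versions of that scheme [8]. Exponentially weighted adaptation has been used to enforce exponential decay [9,10]. These results concern regimes in which the gains converge. We know of no description of the network beyond that regime.

We ask: *does a finite resource produce finite dissipation, and if not, what does its allocation control?*

The gains are bounded for all initial data exactly when $\mu\le2r$, whereas Ref. [5] uses $\mu=0.35$ and $2r=0.012$. For $2r<\mu<2$ we determine the asymptotics of every solution with unbounded gains. The allocation leaves their exponential rates unchanged and controls the amplitudes. Under the large-network assumptions of Section IV, these amplitudes give an optimal allocation and show that the exponent of the hub hierarchy saturates at $\alpha=3/2$.

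Section II fixes the notation and the model. Section III proves the threshold and the self-similar law. Section IV derives synchronization and recruitment times, and Section V concludes.

## II. MODELING AND PRELIMINARIES

### A. Algebraic Graph Theory

Let $G$ be a connected simple undirected graph on $N\ge2$ nodes, with adjacency matrix $A$, degrees $k_i$, degree matrix $D$, and Laplacian $L=D-A$. Put $\pi_i=k_i/\sum_jk_j\le1/2$ and $\Pi=I-N^{-1}\mathbf 1\mathbf 1^\top$. We write

$$
\langle u,v\rangle=u^\top Lv=\sum_{\text{edges }\{i,j\}}(u_i-u_j)(v_i-v_j),\qquad |u|_L^2=\langle u,u\rangle,\qquad \|u\|_D^2=\sum_ik_iu_i^2 .
$$

Products and powers of vectors are taken entrywise, and cube roots are real.

Let $\lambda$ be the smallest positive eigenvalue of $\mathcal L=D^{-1/2}LD^{-1/2}$, whose spectrum lies in $[0,2]$. Then

$$
\|D^{-1}Lu\|_D^2\ge\lambda|u|_L^2,\qquad |u|_L^2\ge\lambda\|u-(\pi^\top u)\mathbf 1\|_D^2 .\tag{1}
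$$

With $\mathcal L^+$ the pseudoinverse, the fundamental matrix

$$
Z=D^{-1/2}\mathcal L^+D^{1/2}=\int_0^\infty\bigl(e^{-tD^{-1}L}-\mathbf 1\pi^\top\bigr)\,dt\tag{2}
$$

satisfies $ZD^{-1}L=D^{-1}LZ=I-\mathbf 1\pi^\top$ and $1/4\le(1-\pi_i)/2\le Z_{ii}\le1/\lambda$.

### B. Model Description

The local disagreement is $\eta=D^{-1}Lx$, the feedback is $u_i=-d_i\eta_i$, and the total gain is $g_i=\sigma k_i+d_i$. The closed loop of Ref. [5] reads

$$
\begin{aligned}
\dot x_i&=y_i-ax_i^3+bx_i^2-z_i+I_{\rm ext}-g_i\eta_i, &\qquad \dot y_i&=c-d_0x_i^2-y_i,\\
\dot z_i&=r[s_0(x_i+x_0)-z_i], & \dot d_i&=q_ie^{\mu t}\eta_i^2 .
\end{aligned}\tag{3}
$$

Throughout, $a,d_0,s_0,\sigma,\mu,q_i>0$, $0<r<1$, and $d_i(0)\ge0$.

By Lemma III.3 of Ref. [5], solutions exist for all $t\ge0$ and the neuronal states are bounded. Indeed, the box

$$
|x_i|\le R,\qquad |y_i|\le d_0R^2+|c|+1,\qquad |z_i|\le s_0(R+|x_0|)+1
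$$

is invariant for large $R$, because the coupling points inward and the cubic term dominates. The choice of $R$ depends only on $a,b,c,d_0,s_0,x_0,I_{\rm ext}$ and on the largest absolute value among the initial neuronal states.

### C. Resource Allocation

As in the analysis of Ref. [5], the resource field is stationary. The adaptation rates are $q_i=\delta_ip_i$, where $\delta_i>0$ and $p$ is a positive probability vector. The degree-biased walk on a transport layer $[b_{il}]$ gives

$$
p_i=\frac{k_i^\alpha c_i}{\sum_jk_j^\alpha c_j},\qquad c_i=\sum_lb_{il}k_l^\alpha .\tag{4}
$$

Section III allows arbitrary $q_i>0$. We abbreviate

$$
Q=\sum_i\frac{k_i}{q_i},\qquad \beta=\frac{\mu-2r}{3},\qquad \nu=r+\beta=\frac{\mu+r}{3}.
$$

## III. LONG-TIME BEHAVIOR OF RESOURCE-WEIGHTED ADAPTATION

We first need a dissipation inequality whose constants do not depend on the solution. It modifies the estimate of Ref. [5] by letting the cubic term absorb the quadratic ones, a standard device for HR networks [11,12].

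Let $\kappa=\max\{r,\mu/2\}$ if $\mu<2$, and $\kappa=r$ otherwise. Define

$$
\theta=\frac{a(1-\kappa)}{d_0^2},\qquad H_0=\frac1\lambda\Bigl(1+\frac{b^2}{a}+\frac{d_0^2}{2a(1-\kappa)^2}\Bigr),
$$

$$
U=\tfrac12\bigl(|x|_L^2+\theta|y|_L^2\bigr),\qquad U_1=U+\frac{|z|_L^2}{2rs_0}.
$$

**Lemma III.1.** *Every solution of (3) satisfies*

$$
\dot U\le-2\kappa U-\langle x,z\rangle-\sum_ik_i(g_i-H_0)\eta_i^2,\tag{5}
$$

$$
\dot U_1\le-2rU_1-\sum_ik_i(g_i-H_0)\eta_i^2 .\tag{6}
$$

*Proof.* On an edge, put $X=x_i-x_j$, $Y=y_i-y_j$, and $s=x_i+x_j$. Since $x_i^2+x_ix_j+x_j^2\ge3s^2/4$, the terms of $\dot U$ not involving $z$ or $g$ contribute at most

$$
\bigl(bs-\tfrac34as^2\bigr)X^2+(1-\theta d_0s)XY-\theta Y^2 .
$$

Young's inequality gives

$$
(1-\theta d_0s)XY\le(1-\kappa)\theta Y^2+\Bigl(\frac{d_0^2}{2a(1-\kappa)^2}+\frac{as^2}{2}\Bigr)X^2 .
$$

As $bs-as^2/4\le b^2/a$, the contribution is at most $\lambda H_0X^2-\kappa(X^2+\theta Y^2)$. Summing over edges and using (1) and $\langle x,g\eta\rangle=\sum_i k_ig_i\eta_i^2$ proves (5). Inequality (6) follows from $\kappa\ge r$ and

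$$
\tfrac12\tfrac{d}{dt}|z|_L^2=rs_0\langle x,z\rangle-r|z|_L^2 .\tag{7}
$$

∎

Above the threshold, the slow variables leave a well-defined residue.

**Lemma III.2.** *Let $\mu>2r$. For every solution,*

$$
\int_0^\infty e^{(2r+\beta)t}|x|_L^2\,dt<\infty,\qquad \int_0^\infty e^{rt}|x|_L\,dt<\infty,\tag{8}
$$

*and the limit $\zeta=\lim_{t\to\infty}e^{rt}\Pi z(t)$ exists. For all $T\ge0$ and $H\ge H_0$,*

$$
|e^{-rT}\zeta-z(T)|_L^2\le\frac{r^2s_0^2}{\lambda\beta H}\bigl[U_1(T)+3QH^2e^{-\mu T}\bigr].\tag{9}
$$

*Proof.* We compare the gains with the moving level $\bar g=H_0+He^{\beta t}$. Put $\ell_i=\max\{\bar g-g_i,0\}$ and

$$
V=e^{2rt}U_1+e^{-3\beta t}\sum_i\frac{k_i\ell_i^2}{2q_i}.
$$

Using (6), $\mu-3\beta=2r$, and $g_i+\ell_i\ge\bar g$, we obtain

$$
\dot V\le-He^{(2r+\beta)t}\|\eta\|_D^2+e^{-3\beta t}\sum_i\frac{k_i}{q_i}\Bigl(\beta He^{\beta t}\ell_i-\frac{3\beta}{2}\ell_i^2\Bigr).
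$$

The last term is at most $\beta QH^2e^{-\beta t}/6$, and $V(0)\le U_1(0)+2QH^2$. Hence

$$
\lambda H\int_0^\infty e^{(2r+\beta)t}|x|_L^2\,dt\le U_1(0)+3QH^2 .
$$

By the Cauchy–Schwarz inequality,

$$
\Bigl(\int_0^\infty e^{rt}|x|_L\,dt\Bigr)^2\le\frac{U_1(0)+3QH^2}{\lambda\beta H}.
$$

Since

$$
\tfrac{d}{dt}(e^{rt}\Pi z)=rs_0e^{rt}\Pi x,\tag{10}
$$

the limit exists and (9) holds for $T=0$. Moving the time origin to $T$ replaces $q_i$ by $q_ie^{\mu T}$ and $\zeta$ by $e^{-rT}\zeta$, which gives the general case. ∎

The recovery variables force the voltage equation through $z-y$. For $\mu>2r$, write $\rho=e^{rt}\Pi(z-y)-\zeta$. Equation (10), variation of constants for $y$, and $|x^2|_L\le2R|x|_L$ give

$$
|\rho(t)|_L\le C\Bigl[e^{-(1-r)t}+\int_0^te^{-(1-r)(t-s)}e^{rs}|x|_L\,ds+\int_t^\infty e^{rs}|x|_L\,ds\Bigr].\tag{11}
$$

In particular, $\rho\to0$ by (8). In this section, constants $C$ may depend on the solution.

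**Theorem III.3.** *The gains of (3) are bounded for all initial data if and only if $\mu\le2r$. For $\mu>2r$ the following hold.*

*(a) If $\zeta\ne0$, then $\max_id_i(t)\to\infty$.*

*(b) One has $\zeta\neq0$ whenever, for some $T\ge0$ and $H\ge\max\{H_0,rs_0/(\lambda\beta)\}$,*

$$
|z(T)|_L^2>\frac{2r^2s_0^2}{\lambda\beta H}\bigl[U(T)+3QH^2e^{-\mu T}\bigr].\tag{12}
$$

*(c) If $\mu<2$ and $\zeta=0$, then the gains are bounded and $|x|_L+|y|_L+|z|_L=O(e^{-\mu t/2})$.*

*Proof.* For $\mu\le2r$, inequality (6) shows that $e^{\mu t}U_1+\sum_ik_i(g_i-H_0)^2/(2q_i)$ is nonincreasing, so the gains are bounded. This is the classical argument, and for $r\le1/4$ it is implicit in Ref. [5]. The converse follows from (a) and (b), because $U$ does not involve $z$.

(a) Suppose that the gains are bounded. The function $\hat x=e^{rt}\Pi x$ is integrable by (8). Equations (3) and (11) give

$$
\dot{\hat x}=-\zeta+o(1)+O(\|\hat x\|_2).
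$$

Thus $\hat x(t)=-t\zeta+o(t)$, and integrability forces $\zeta=0$. Since the gains are nondecreasing, (a) follows.

(b) If $\zeta=0$, the term involving $z$ on the right of (9) is at most $|z(T)|_L^2/2$. Absorbing it gives the negation of (12).

(c) The negation of (12), with one large $H$, gives $|z|_L^2\le U+Ce^{-\mu t}$ for all $t$. For a constant $\bar g$, put

$$
V=e^{\mu t}\bigl(U-\tfrac12|z|_L^2\bigr)+\sum_i\frac{k_i(g_i-\bar g)^2}{2q_i}.
$$

Its first term is at least $e^{\mu t}U/2-C$. By (5), (7), and $\mu\le2\kappa$,

$$
e^{-\mu t}\dot V\le-(\bar g-H_0)\|\eta\|_D^2-(1+rs_0)\langle x,z\rangle-\tfrac32\beta|z|_L^2 .
$$

This is nonpositive for $\bar g=H_0+(1+rs_0)^2/(6\beta\lambda)$. The bound $V\le V(0)$ proves both claims. ∎

For fixed $x(0)$, $y(0)$, and remaining parameters, (12) requires an initial spread $|z(0)|_L$ only of order $r$. The bounded-gain solutions in (c) are also fragile. By (12), changing $z(T)$ by a sufficiently large multiple of $e^{-\mu T/2}$ in $|\cdot|_L$ makes their gains diverge.

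We now determine the form of the divergence. Let $m$ be the unique solution of

$$
\sum_ik_iq_i^{-1/3}(m-\zeta_i)^{1/3}=0.\tag{13}
$$

Thus $m$ is a weighted $\ell^{4/3}$ center of $\zeta$, in which a smaller resource share carries a larger weight. An implicit mean of this type also arises under the memoryless funnel coupling of Lee, Trenn, and Shim [13], where the designer prescribes the nonlinearity and the error envelope. Here the adaptation selects both.

**Theorem III.4.** *Let $2r<\mu<2$. For every solution of (3) and every node $i$, as $t\to\infty$,*

$$
\begin{aligned}
e^{-\beta t}d_i(t)&\to h_i^*=(q_i/\beta)^{1/3}\,|m-\zeta_i|^{2/3},\\
e^{\nu t}\eta_i(t)&\to w_i^*=(\beta/q_i)^{1/3}\,(m-\zeta_i)^{1/3},\\
e^{rt}u_i(t)&\to\zeta_i-m,
\end{aligned}\tag{14}
$$

*and $e^{\nu t}\Pi x(t)\to\xi^*=\Pi Zw^*$. All these limits hold with error $O(e^{-\beta t/8})$.*

*Proof.* We rescale, construct a Lyapunov function, improve its estimate once, and then pass to pointwise convergence.

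*Step 1: rescaling.* Put $\xi=e^{\nu t}\Pi x$, $w=e^{\nu t}\eta$, and $h=e^{-\beta t}g$. A tilde denotes the difference from the starred value. By (13), $\pi^\top w^*=0$, so $\tilde w=D^{-1}L\tilde\xi$. Moreover, $h^*w^*=m\mathbf 1-\zeta$ and $\beta h^*=q(w^*)^2$. The equations become

$$
\begin{aligned}
\dot h&=q\bigl(w^2-(w^*)^2\bigr)-\beta\tilde h,\\
\dot\xi&=\nu\xi+e^{\nu t}\Pi(bx^2-ax^3)-e^{\beta t}\Pi(hw-h^*w^*+\rho).
\end{aligned}
$$

Let $S=|\tilde\xi|_L^2/2$ and $\epsilon=e^{-\beta t/2}$. Since $|x_i|\le R$,

$$
\dot S\le C(1+S)+\epsilon^{-2}\Bigl[|\rho|_L\sqrt{2S}-\sum_ik_i\tilde w_i(h_iw_i-h_i^*w_i^*)\Bigr].\tag{15}
$$

*Step 2: a Lyapunov function.* The central identity is

$$
\tilde w_i(h_iw_i-h_i^*w_i^*)-\tfrac12\tilde h_i\bigl(w_i^2-(w_i^*)^2\bigr)=\tfrac12(h_i+h_i^*)\tilde w_i^2 .\tag{16}
$$

It is verified by expansion, and is an instance of the monotonicity associated with convex–concave functions [14], here $hw^2/2$.

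To cover nodes with $h_i^*=0$, let $\epsilon_i=\epsilon$ at those nodes and $\epsilon_i=0$ elsewhere. Then $\epsilon_i(w_i^2-(w_i^*)^2)=\epsilon_i\tilde w_i^2$, and $h_i^*+\epsilon_i\ge\epsilon$ for large $t$. Put

$$
\ell_i=\tilde h_i-\epsilon_i,\qquad J=\sum_i\frac{k_i\ell_i^2}{4q_i},\qquad W=\epsilon^2S+J .
$$

Since $\dot\ell_i=q_i(w_i^2-(w_i^*)^2)-\beta\ell_i-\beta\epsilon_i/2$,

$$
\dot J\le\tfrac12\sum_ik_i\ell_i\bigl(w_i^2-(w_i^*)^2\bigr)-\tfrac32\beta J+C\epsilon^2 .
$$

By (16) and (1), this sum and the sum in (15) together contribute to $\dot W$ the amount

$$
-\tfrac12\sum_ik_i(h_i+h_i^*+\epsilon_i)\tilde w_i^2\le-\lambda\epsilon S .
$$

Also, $|\rho|_L\sqrt{2S}\le\lambda\epsilon S/4+2|\rho|_L^2/(\lambda\epsilon)$. For large $t$, all terms of order $\epsilon^2S$ are absorbed by another $\lambda\epsilon S/4$. Therefore

$$
\dot W+\tfrac32\beta W+\tfrac12\lambda\epsilon S\le C\bigl(\epsilon^2+|\rho|_L^2/\epsilon\bigr).\tag{17}
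$$

*Step 3: improving the estimate.* We have $e^{rt}|x|_L=e^{-\beta t}|\xi|_L$, and $\beta<1-r$ because $\nu<1$. For $0\le\gamma<\beta$, inequality (11) thus gives

$$
\int_t^{t+1}|\xi|_L=O(e^{\gamma t})\quad\Longrightarrow\quad|\rho(t)|_L=O(e^{(\gamma-\beta)t}).\tag{18}
$$

By (8), the hypothesis holds with $\gamma=\beta/2$, so $|\rho|_L=O(\epsilon)$. Inequality (17) yields $W=O(\epsilon)$ and, after integration over $[t,t+1]$, $\int_t^{t+1}S=O(1)$.

Now (18) applies with $\gamma=0$ and gives $|\rho|_L=O(\epsilon^2)$. A second use of (17) gives $W=O(\epsilon^2)$, and hence

$$
\tilde h=O(\epsilon),\qquad\int_t^{t+1}S=O(\epsilon).\tag{19}
$$

*Step 4: pointwise convergence.* Write

$$
\tilde w_i(h_iw_i-h_i^*w_i^*)=h_i\tilde w_i^2+\tilde h_iw_i^*\tilde w_i .
$$

This is nonnegative if $h_i^*=0$. Otherwise it is at least $-(\tilde h_iw_i^*)^2/(4h_i)\ge-C\epsilon^2$. Consequently, (15) reduces to $\dot S\le C(1+S)$.

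For large $t$ and $0<\tau\le1$, it follows that

$$
\ln(1+S(t))\le C\tau+\frac1\tau\int_{t-\tau}^tS\le C\Bigl(\tau+\frac{\epsilon(t)}{\tau}\Bigr).
$$

Taking $\tau=\sqrt{\epsilon(t)}$ gives $S=O(e^{-\beta t/4})$. Together with (19), this proves the limits for $x$, $\eta$, and $d$. The limit for $u=-d\eta$ follows. ∎

If $\zeta\ne0$, then $m$ lies strictly between its extreme entries, so at least two gains grow at the exact rate $\beta$. At the parameters of Ref. [5], $\beta\approx0.113$, and these gains eventually double every $6.15$ time units. The voltage error then decays at rate $\nu\approx0.119$, while the full state error decays at the exact rate $r=0.006$. The control effort $\int_0^\infty u_i^2\,dt$ remains finite.

## IV. SYNCHRONIZATION AND RECRUITMENT TIMES

We now let $N\to\infty$ under the following assumptions. Constants are independent of $N$, and $o_{\mathbb P}$ and $O_{\mathbb P}$ denote convergence and boundedness in probability.

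- **(A1)** The mean degree is bounded, $\lambda$ is bounded away from zero, and $k_{\max}\ln^2N=o(N)$.
- **(A2)** The values $\mu\in(0,2)$, $\delta_i=\delta$, and the HR parameters other than $r$ are fixed. The slow rate satisfies $\omega_N:=r\ln(N/r)\to0$.
- **(A3)** The $|x_i(0)|$ and $|y_i(0)|$ are bounded by a constant. The $z_i(0)$ are independent and have a fixed, bounded, compactly supported density.
- **(A4)** The allocation is deterministic, $p_{\min}\ge N^{-C}$, and at least $N/C$ nodes satisfy $p_j\le Cp_{\min}$.

The coupling $\sigma$ and the initial gains are arbitrary. Assumption (A1) is modeled on preferential-attachment networks [15]. It holds, for example, when a hub of degree $o(N/\ln^2N)$ is attached to a bounded-degree expander.

Under (A1), half of the nodes have bounded degree. Hence (4) satisfies (A4) for every fixed $\alpha\ge0$ for which $\max_j c_j/\min_j c_j$ is bounded. We call the transport *well mixed* if this ratio tends to one, as it does for a complete layer with self-loops.

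### A. Formation of the Limiting Profile

Let $m_0$ be the zero of $\psi(t)=\mathbb E\,(t-z_1(0))^{1/3}$, and put

$$
Y_j=(m_0-z_j(0))^{1/3},\qquad\hat Y_j=(m-\zeta_j)^{1/3},\qquad v_j=(p_{\min}/p_j)^{1/3}\le1 .
$$

The $Y_j$ are independent, centered, and bounded, with a common bounded density and variance $\varsigma^2>0$. Define $\gamma_N=N^{-1}(\sum_jk_j^2v_j^2)^{1/2}$, so that $\gamma_N^2\le Ck_{\max}/N\to0$.

**Lemma IV.1.** *Under (A1)–(A4), $\max_j|\hat Y_j-Y_j|=o_{\mathbb P}(1)$. For deterministic weights $f_j\ge0$,*

$$
\sum_jf_j|\hat Y_j-Y_j|=O_{\mathbb P}\Bigl((\gamma_N+\omega_N)\sum_jf_j\Bigr).
$$

*Proof.* Apply (9) with $H=N/r$ and $T=\mu^{-1}\ln(1+QH^2)$. By (A4), $rT=O(\omega_N)$. The invariant box gives $U_1(T)\le CN/r$, and therefore

$$
|e^{-rT}\zeta-z(T)|_L\le Cr .
$$

By (1) and (10), the entries of $\zeta-z(0)$ differ from one another by at most $C(r+rT)e^{rT}\le C\omega_N$. Adding a constant to $\zeta$ does not change $\hat Y$, so we may assume $\|\zeta-z(0)\|_\infty\le C\omega_N$.

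Let $m'$ be the zero of $\Psi(t)=\sum_jk_jv_j(t-z_j(0))^{1/3}$. The root of (13) is nondecreasing in each $\zeta_j$ and commutes with translations. Hence $|m-m'|\le C\omega_N$.

Near $m_0$, the derivative $\psi'(t)=\frac13\mathbb E|t-z_1(0)|^{-2/3}$ lies between two positive constants. There we also have

$$
\mathbb E\Psi(t)=\psi(t)\sum_jk_jv_j,\qquad\sum_jk_jv_j\ge N/C,\qquad\operatorname{Var}\Psi(t)\le CN^2\gamma_N^2 .
$$

Fix $K>0$. For large $N$, Chebyshev's inequality at $m_0\pm K\gamma_N$ gives $|m'-m_0|\le K\gamma_N$ with probability at least $1-C/K^2$. On this event, with $t_N=K\gamma_N+C\omega_N$,

$$
|\hat Y_j-Y_j|\le R_j:=(m_0+t_N-z_j(0))^{1/3}-(m_0-t_N-z_j(0))^{1/3}.
$$

The bound $R_j\le2t_N^{1/3}$ proves the first claim. The bound $\mathbb ER_j\le Ct_N$ and Markov's inequality prove the second. ∎

Consider a disagreement measure $\mathcal E=\|M\eta\|_2$, where $M$ is a matrix. Let $\tau(\varepsilon)$ be the first time after which $\mathcal E\le\varepsilon$ forever. Theorem III.4 gives $e^{\nu t}\mathcal E\to\|Mw^*\|_2$, so the *reduced time*

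$$
\hat\tau:=\lim_{\varepsilon\to0}\Bigl[(\mu+r)\tau(\varepsilon)-\ln\frac{\beta}{\delta\varepsilon^3}\Bigr]=\ln\frac1{p_{\min}}+3\ln\|M(v\hat Y)\|_2\tag{20}
$$

exists in $[-\infty,\infty)$. The subtracted term depends on neither $p$ nor $M$. The limit $\varepsilon\to0$ is taken before $N\to\infty$.

### B. Optimal Resource Allocation

We treat three measures that appear in Ref. [5]. Let $\chi_j$ be the squared norm of column $j$ of $M$.

| Measure | $M$ | $\chi_j$ |
|---|---|---|
| Local disagreement $(\sum_ik_i\eta_i^2)^{1/2}$ | $D^{1/2}$ | $k_j$ |
| Edge dispersion $(x^\top Lx)^{1/2}$ | $(\mathcal L^+)^{1/2}D^{1/2}$ | $k_jZ_{jj}$ |
| Voltage dispersion $(\sum_i(x_i-\bar x)^2)^{1/2}$ | $\Pi Z$ | $\sum_i(\Pi Z)_{ij}^2$ |

In each case,

$$
\|Mf\|_2\le C\|f\|_D\ \text{ for all } f,\qquad\tfrac18\le\chi_j\le Ck_j .\tag{21}
$$

The upper bounds follow from $\|\mathcal L^+\|\le1/\lambda$, and the first two lower bounds are immediate. For the third, column $j$ of $Z$, say $f$, satisfies $(D^{-1}Lf)_j=1-\pi_j\ge1/2$. Two of its entries therefore differ by at least $1/2$.

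**Theorem IV.2.** *Under (A1)–(A4), each of the three measures satisfies*

$$
\hat\tau=\frac32\ln\Bigl(\varsigma^2\sum_j\chi_jp_j^{-2/3}\Bigr)+o_{\mathbb P}(1).\tag{22}
$$

*The leading term has the unique minimizer $p_j\propto\chi_j^{3/5}$, which satisfies (A4). For the local disagreement, this is the degree bias $p_j\propto k_j^{3/5}$.*

*Proof.* Let $B=\operatorname{diag}(v)M^\top M\operatorname{diag}(v)$. By (21) and (A4),

$$
\operatorname{tr}B=\sum_j\chi_jv_j^2\ge N/C,\qquad\|B\|\le Ck_{\max}.
$$

The form $Y^\top BY=\|M(vY)\|_2^2$ has mean $\varsigma^2\operatorname{tr}B$. Its variance is at most

$$
C\operatorname{tr}B^2\le Ck_{\max}\operatorname{tr}B=o\bigl((\operatorname{tr}B)^2\bigr).
$$

Lemma IV.1 and (21) give $\|M(v(\hat Y-Y))\|_2^2=o_{\mathbb P}(N)$. Substitution in (20) proves (22).

Since $\sum_jp_j=1$, Hölder's inequality gives

$$
\sum_j\chi_j^{3/5}=\sum_j(\chi_jp_j^{-2/3})^{3/5}p_j^{2/5}\le\Bigl(\sum_j\chi_jp_j^{-2/3}\Bigr)^{3/5},
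$$

with equality exactly when $p_j\propto\chi_j^{3/5}$. This allocation satisfies (A4) by (21) and the bound on the mean degree. ∎

For the allocation (4) with well-mixed transport, (22) becomes

$$
\hat\tau=\Phi(\alpha)+3\ln\varsigma+o_{\mathbb P}(1),\qquad\Phi(\alpha)=\ln\sum_jk_j^\alpha+\frac32\ln\sum_j\chi_jk_j^{-2\alpha/3}.
$$

On an irregular graph, $\Phi$ is strictly convex and its slope tends to $\ln(k_{\max}/k_{\min})>0$ as $\alpha\to\infty$.

For the local disagreement, $\Phi$ decreases up to $\alpha=3/5$ and increases afterward. For the edge dispersion, $\Phi(3/5)$ is within $\frac32\ln(4/\lambda)$ of the optimum over all allocations. For the voltage dispersion, $\Phi'(0)<0$ exactly when $\chi_j$ and $\ln k_j$ are positively correlated over the nodes. This is therefore the condition for $\Phi$ to be non-monotonic on $\alpha\ge0$.

### C. Saturation of Hierarchical Recruitment

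Let $\hat\tau_i$ be the reduced time of $|x_i-\bar x|$. It corresponds to the terminal recruitment time of Ref. [5] with an infinite horizon. Put

$$
\varrho_i=\frac1{k_i}\sum_{j\sim i}\frac1{k_j}.
$$

This quantity is bounded away from zero when a positive fraction of the neighbors of $i$ have bounded degree.

**Theorem IV.3.** *Assume (A1)–(A3). Let $p$ be given by (4) with fixed $\alpha>0$ and bounded $\max_jc_j/\min_jc_j$. Let $i=i_N$ be a deterministic node with $\omega_N\sqrt{k_i}\,\ln N\to0$. If $\alpha>3/2$, suppose also that $k_i$ is bounded or that $\varrho_i$ is bounded away from zero. Then*

$$
\hat\tau_i=\ln\sum_jk_j^\alpha-\min\{\alpha,\tfrac32\}\ln k_i+O_{\mathbb P}(1).\tag{23}
$$

*In the small-tolerance limit, node $i$ therefore leads any given node of bounded degree by*

$$
\frac{\min\{\alpha,3/2\}}{\mu+r}\ln k_i+O_{\mathbb P}(1).
$$

*Proof.* Put $s=2\alpha/3$ and $\vartheta=\min\{s,1\}$. We have $v_j^2\asymp k_j^{-s}$ and $1/p_{\min}\asymp\sum_jk_j^\alpha$, where $\asymp$ means equality up to constant factors. Let $F$ be row $i$ of $\Pi Z$. By (20), it suffices to show that

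$$
\ln\Bigl|k_i^{\vartheta/2}\sum_jF_jv_j\hat Y_j\Bigr|=O_{\mathbb P}(1).\tag{24}
$$

For a row vector $f$, write $[f]_s=(\sum_jf_j^2k_j^{-s})^{1/2}$.

*Step 1: upper bounds.* For a probability row vector $\phi$, put $f_t=\phi e^{-tD^{-1}L}-\pi^\top$. Then

$$
[f_t]_0\le\|f_t\|_1\le2,\qquad[f_t]_1\le e^{-\lambda t}[\phi]_1,\qquad\|f_t\|_1\le C\sqrt N\,e^{-\lambda t}.
$$

The second bound is the spectral gap estimate, and the third follows from it by Cauchy–Schwarz. Hölder's inequality gives $[f_t]_s\le[f_t]_\vartheta\le[f_t]_0^{1-\vartheta}[f_t]_1^\vartheta$. Integrating in (2), we obtain

$$
[\phi Z]_s\le C[\phi]_1^\vartheta,\qquad\|\phi Z\|_1\le C\ln N .
$$

The point mass at $i$ has $[\phi]_1=k_i^{-1/2}$, and the uniform vector has $[\phi]_1\le N^{-1/2}$. Writing $Z_i$ for row $i$ of $Z$, we conclude that

$$
[Z_i]_s\le Ck_i^{-\vartheta/2},\qquad[F-Z_i]_s\le CN^{-\vartheta/2},\qquad\|F\|_1\le C\ln N .\tag{25}
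$$

*Step 2: lower bounds.* If $s\le1$ or $k_i$ is bounded, then $Z_{ii}\ge1/4$ gives $[Z_i]_s\ge k_i^{-\vartheta/2}/C$.

In the remaining case, let $P=D^{-1}A$. This matrix is diagonally similar to the symmetric matrix $I-\mathcal L$, and it satisfies $P_{ii}=0$ and $(P^2)_{ii}=\varrho_i$. Apply $t/(1-t)\ge t+t^2/2$ to its eigenvalues $t\in[-1,1)$. This gives

$$
\sum_{j\sim i}\frac{Z_{ij}}{k_j}=(ZP)_{ii}\ge-\pi_i+\frac{\varrho_i-\pi_i}{2}\ge\frac1C
$$

for large $N$, since $\pi_i\to0$. By Cauchy–Schwarz, $[Z_i]_2^2\ge1/(Ck_i)$.

For $1<s\le2$, we have $[Z_i]_s\ge[Z_i]_2$. For $s>2$, log-convexity in $s$ gives

$$
[Z_i]_s\ge[Z_i]_2\bigl([Z_i]_2/[Z_i]_1\bigr)^{s-2},
$$

and Step 1 gives $[Z_i]_1\le Ck_i^{-1/2}$. In every case, (25) and $k_i=o(N)$ now imply

$$
[F]_s\asymp k_i^{-\vartheta/2}.\tag{26}
$$

*Step 3: the random sum.* We use the following consequence of theorems of Rogozin and Ball [16, Theorem 1.2]. If independent variables $Y_j$ have densities at most $K$ and $\sum_ja_j^2=1$, then $\sum_ja_jY_j$ has density at most $\sqrt2K$.

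By (26), the centered variable $k_i^{\vartheta/2}\sum_jF_jv_jY_j$ therefore has bounded variance and bounded density. The logarithm of its absolute value is $O_{\mathbb P}(1)$.

By Lemma IV.1 and (25), replacing $Y$ by $\hat Y$ changes this variable by

$$
O_{\mathbb P}\bigl(k_i^{\vartheta/2}(\gamma_N+\omega_N)\ln N\bigr).
$$

The term with $\omega_N$ tends to zero by hypothesis. Since $\gamma_N^2\le Ck_{\max}^{1-\vartheta}/N$, the term with $\gamma_N$ tends to zero by (A1). This proves (24). ∎

The saturation reflects the identity $x_i=\eta_i+k_i^{-1}\sum_{j\sim i}x_j$. The resource of a hub reduces the first term by the factor $k_i^{-\alpha/3}$ relative to the periphery. The neighborhood average still fluctuates at relative size $k_i^{-1/2}$, the scale familiar from mean-field treatments of hubs [1,3]. The two scales meet at $\alpha=3/2$.

The simulations of Ref. [5] show a peak of their hierarchy index near $\alpha=1.5$. We do not regard this as confirmation of (23), because those runs use a finite horizon and a fixed tolerance. The errors they retain at $T=200$ are also far above the scale $e^{-\nu T}$ of Theorem III.4, and we have not reconciled this difference.

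## V. CONCLUSION

A finite resource guarantees finite gains in this model exactly when $\mu\le2r$. For $2r<\mu<2$, a solution has bounded gains precisely when its slow residue $\zeta$ vanishes. Every other solution follows the nonzero cube-root profile (14), whose exponential rates depend on neither the graph nor the allocation.

Under the assumptions of Section IV and with well-mixed transport, two exponents organize the effect of degree bias. Below $3/5$, more bias both reduces the time needed to remove local disagreement and increases the lead of the hubs covered by Theorem IV.3. Between $3/5$ and $3/2$, a larger lead costs network-wide speed. Beyond $3/2$, the network continues to slow while the leading term of the hub advantage stays fixed.

We have not determined the size of the set $\{\zeta=0\}$ among initial data that fail (12), nor the optimal allocation at fixed $r$ and fixed tolerance.

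## REFERENCES

1. C. Zhou and J. Kurths, "Hierarchical synchronization in complex networks with heterogeneous degrees," Chaos **16**, 015104 (2006).
2. C. Zhou and J. Kurths, "Dynamical weights and enhanced synchronization in adaptive complex networks," Phys. Rev. Lett. **96**, 164102 (2006).
3. T. Pereira, "Hub synchronization in scale-free networks," Phys. Rev. E **82**, 036201 (2010).
4. V. Nicosia, P. S. Skardal, A. Arenas, and V. Latora, "Collective phenomena emerging from the interactions between dynamical processes in multiplex networks," Phys. Rev. Lett. **118**, 138302 (2017).
5. Z. Li, X. He, Y. Bi, and Z. Zhang, "Topology-biased resource constraints shape synchronization pathways in Hindmarsh–Rose oscillator networks," arXiv:2608.23993 (2026).
6. J. L. Hindmarsh and R. M. Rose, "A model of neuronal bursting using three coupled first order differential equations," Proc. R. Soc. London B **221**, 87 (1984).
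7. C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in Proc. 23rd IEEE Conference on Decision and Control (1984).
8. Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004 (2021).
9. A. Ilchmann and D. H. Owens, "Adaptive stabilization with exponential decay," Syst. Control Lett. **14**, 437 (1990).
10. A. Ilchmann and H. Logemann, "High-gain adaptive stabilization of multivariable linear systems—revisited," Syst. Control Lett. **18**, 355 (1992).
11. I. Belykh, E. de Lange, and M. Hasler, "Synchronization of bursting neurons: What matters in the network topology," Phys. Rev. Lett. **94**, 188101 (2005).
12. E. Steur, I. Tyukin, and H. Nijmeijer, "Semi-passivity and synchronization of diffusively coupled neuronal oscillators," Physica D **238**, 2119 (2009).
13. J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580 (2020).
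14. R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," Proc. Symp. Pure Math. **18**, Part 1, 241 (1970).
15. M. Mihail, C. Papadimitriou, and A. Saberi, "On certain connectivity properties of the Internet topology," J. Comput. Syst. Sci. **72**, 239 (2006).
16. M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," Int. Math. Res. Not. **2015**, 9594 (2015).
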